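# Greed is Optimal: Guided Recovery from Two Measurements per Nat

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior guidance steers a diffusion or flow model using only its current denoised estimate. It can be read as a greedy substitute for optimizing through the whole sampler. We determine what this substitution costs in the worst case for inverse problems with Gaussian measurements, without any structural assumption on the data distribution. Let $e^{-K}$ be the prior probability of a small ball around the unknown signal.

We first show that with $O(K)$ measurements, up to logarithmic terms, greedy steps of bounded size that fit the data locally recover the signal globally. Such steps can always be found by convex optimization. We then give a one-pass greedy sampler that needs only $(2+o(1))K$ measurements, no backpropagation, and a dimension-free number of denoiser calls. It tolerates measurement noise and learned denoisers. Finally, we prove that the constant $2$ is optimal. With $(2-\varepsilon)K$ measurements, there are data distributions on which every algorithm with finite-precision access to the denoiser, including end-to-end guidance, needs exponentially many calls.

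## 1 Introduction

One pretrained diffusion or flow model can serve as the prior for many inverse problems, provided that we can steer it towards the measurements. *Posterior guidance* steers by evaluating a loss at the current denoised estimate (Chung et al., 2023; He et al., 2024). *End-to-end guidance* evaluates the loss at the final sample and differentiates through the solver (Ben-Hamu et al., 2024).

Blasingame and Liu (2025) identified the first family as a greedy strategy for the second, and interpolated between the two by adding lookahead steps. Their work raises two questions. Do good local decisions lead to a good final sample? What does lookahead buy? Their convergence theorem gives a radius $O(h^2)$, where $h$ is the remaining range of signal-to-noise ratios. That range is infinite for a path ending at clean data, so the theorem leaves the first question open.

We answer both questions for recovery from Gaussian measurements. The benchmark here is exact posterior sampling, which uses a nearly optimal number of measurements for every prior (Jalal et al., 2021). However, posterior sampling is intractable in general (Gupta et al., 2024). To our knowledge, no efficient denoiser-based method was known to match its recovery guarantee for every prior.

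> Our starting point is that the denoiser does not have to predict the endpoint of the sampler. It is the mean of a tilted prior, and the prior probability of the signal limits how far, and for how long, this mean can be wrong.

**Contributions.** We prove that local success implies global success, with a number of measurements governed by the local entropy of the prior (Theorem 4.1). We then prove a nonasymptotic error bound for a greedy sampler, with threshold $2K$ (Theorem 5.1). Lastly, we show that no amount of lookahead lowers this threshold in the worst case (Theorem 6.1).

## 2 Preliminaries

Let $\mu$ be any compactly supported probability measure on $\mathbb R^d$. Consider an affine Gaussian path $X_t=\alpha_tX_1+\sigma_tX_0$ with $X_1\sim\mu$ and $X_0\sim\mathcal N(0,I)$. We divide the state by $\alpha_t$ and index time by $\sigma=\sigma_t/\alpha_t$. The posterior and the denoiser are then
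$$
\pi_{x,\sigma}(\mathrm du)\propto e^{-\|u-x\|^2/2\sigma^2}\mu(\mathrm du),\qquad D_\sigma(x)=\int u\,\pi_{x,\sigma}(\mathrm du).
$$
Thus the target prediction model is $x_{1|t}(x)=D_\sigma(x/\alpha_t)$, and $\nabla D_\sigma(x)=\operatorname{Cov}(\pi_{x,\sigma})/\sigma^2$.

Write $B(x,r)$ for a closed ball. The *surprisal* of a signal $x^*$ at resolution $r\ge0$, in nats, is
$$
K(r)=\log\frac1{\mu(B(x^*,r))}.
$$
For discrete data, the mean of $K(0)$ over $x^*\sim\mu$ is the Shannon entropy of $\mu$.

## 3 An overview of guidance for inverse problems

> **Problem statement.** Fix $x^*\in\mathbb R^d$. Given independent $a_1,\dots,a_m\sim\mathcal N(0,I)$ and observations $y_i=\langle a_i,x^*\rangle+w_i$, estimate $x^*$ while accessing $\mu$ only through its denoiser.

Let $A$ have rows $a_i/\sqrt m$, and put $y=(y_i)_i/\sqrt m$ and $w=(w_i)_i/\sqrt m$. The guidance function is $\mathcal L(x)=\frac12\|Ax-y\|^2$.

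### 3.1 Greedy guidance

A greedy strategy passes through the noise levels once, from high to low, and never simulates the rest of the trajectory. The greedy action of Blasingame and Liu (2025) runs gradient descent on $x\mapsto\mathcal L(D_\sigma(x))$ before each solver step. Jacobian-free variants use $\nabla\mathcal L$ directly (He et al., 2024).

### 3.2 Guidance with lookahead

Lookahead replaces $D_\sigma$ in this objective by several solver steps. End-to-end guidance uses the entire solver. All these methods are built from evaluations of $D_\sigma$ and $\nabla D_\sigma$, which is the only property that our lower bound uses.

## 4 Is a good local decision a good global one?

Fix $r>0$, $\kappa\ge1$, and an integer $N\ge0$ with $2^Nr\ge\|x^*\|$. For $0\le n\le N$, let
$$
\rho_n=2^{N-n}r,\qquad \sigma_n=\rho_n/\sqrt\kappa .
$$
At step $n$, a greedy action replaces the state $x_n$ by $x_n^{\mathcal G}$, with prediction $\hat x_n=D_{\sigma_n}(x_n^{\mathcal G})$. The sampler is
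$$
x_0=\vartheta\sigma_0z_0,\qquad
x_{n+1}=\hat x_n+\frac\beta2(x_n^{\mathcal G}-\hat x_n)+\vartheta\sigma_{n+1}\sqrt{1-\beta^2}\,z_{n+1}, \tag{1}
$$
where the $z_n$ are independent standard Gaussians and $\beta\in[0,1]$. The choice $\beta=1$ gives the Euler (DDIM) step, and $\beta=1/2$ gives the ancestral (DDPM) step. The Gaussian inputs are scaled down by a factor $\vartheta\in[0,1/2]$.

Fix a trust radius $R\ge0$, and put
$$
E=(R+14)\sum_{j=0}^N\beta^j,\qquad \Lambda=5E^2 .
$$

**Definition (Successful action).** Let $\lambda_{-1}=0$. The action at step $n$ is *successful* if
$$
x_n^{\mathcal G}=x_n+v_n+A^\top\big(\lambda_n-\tfrac\beta2\lambda_{n-1}\big)
$$
with
$$
\|v_n\|\le R\rho_n,\qquad \|\lambda_n\|\le\Lambda\rho_n,\qquad \|A\hat x_n-y\|\le5\rho_n .
$$

The displacement $v_n$ may come from any optimizer, such as clipped backpropagation through the denoiser. The vector $\lambda_n$ records the accumulated correction along the measured directions. All three conditions can be checked without knowing $x^*$.

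**Theorem 4.1 (Local success implies global success).** *There is a universal constant $C$ with the following property. Suppose that $m\ge C\Lambda^2\kappa$ and*
$$
\mu(B(x^*,2s))\le e^\kappa\,\mu(B(x^*,s))\quad\text{for all }s\ge r. \tag{2}
$$
*With probability at least $1-4(N+1)e^{-\kappa}$, the following hold for every $\|w\|\le r$ and every $n\le N$, provided that the actions before step $n$ were successful.*

1. *Every successful action at step $n$ satisfies $\|\hat x_n-x^*\|\le7\rho_n$.*
2. *Fix any $\|v_n\|\le R\rho_n$, and let $\ell=1+\|A\|^2\operatorname{diam}(\operatorname{supp}\mu)^2/\sigma_n^2$. Starting from $\lambda_n=0$, the iteration*
$$
\lambda_n\leftarrow\operatorname{Proj}_{B(0,\Lambda\rho_n)}\big[\lambda_n-\ell^{-1}(A\hat x_n-y)\big] \tag{3}
$$
*reaches a successful action within $\lceil32\Lambda^2\ell^2\rceil$ steps.*

*In particular, a successful run can always be completed, and every such run ends within $7r$ of $x^*$.*

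*Proof sketch.* The Gibbs variational principle bounds the relative entropy and the second moment of the guided posterior. The means of all such measures form a set of small Gaussian width. The matrix $A$ nearly preserves norms on this set, so a small residual forces a small error. The full proof is in Appendix B.

Condition (2) holds whenever $\kappa\ge K(r)$. It often holds with much less. If $\mu(B(x^*,s))$ is comparable to $\min(s,1)^k$ up to factors $e^{O(k)}$, then (2) holds with $\kappa=O(k)$ at every resolution.

**Corollary 4.2 (Matching posterior sampling).** *Suppose that $e^H$ balls of radius $r/2$ cover a set of $\mu$-mass $1-\delta$, and that $\operatorname{supp}\mu\subset B(0,2^Nr)$. Let $x^*\sim\mu$, $\|w\|\le r$, $\beta\le1/2$ and $R=O(1)$. Then*
$$
m=O\big(H+\log(4(N+1)/\delta)\big)
$$
*measurements give error at most $7r$ with probability at least $1-3\delta$.*

This is the approximate covering number bound that Jalal et al. (2021) proved for exact posterior sampling, up to the additive logarithm. For the ODE sampler, where $\beta=1$, the same statement holds with an extra factor $(N+1)^4$.

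**Remark.** Descent along the ideal end-to-end gradient admits no such theorem. For finitely supported data, the exact flow map takes finitely many values almost everywhere. Its derivative therefore vanishes at almost every seed at which it exists.

## 5 Beyond constant factors

We now look for the exact number of measurements that greed requires. In the precision variable $\tau=\sigma^{-2}$, the unguided stochastic sampler is
$$
\mathrm dY_\tau=D_{\tau^{-1/2}}(Y_\tau/\tau)\,\mathrm d\tau+\mathrm dW_\tau ,
$$
where $W$ is a Brownian motion.

> **Key insight.** The sampling error of a minibatch guidance gradient can supply the noise of the sampler. The guided process then behaves like the unguided process conditioned to end at $x^*$.

Split the $m=Nb$ measurements into $N$ batches of size $b$, with losses
$$
\mathcal L_n(x)=\frac1{2b}\sum_{i\in\text{batch }n}(\langle a_i,x\rangle-y_i)^2 .
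$$

**Algorithm 1 (Minibatch greedy guidance).** Fix $\varepsilon\in(0,1)$ and an integer $J$. Start with $\hat x_1=0$, $\tau_0=0$ and $Y_0=0$. For $n=1,\dots,N$:

1. If $\mathcal L_n(\hat x_n)=0$, return $\hat x_n$. Otherwise set
$$h_n=\frac{(1-\varepsilon)b}{2\mathcal L_n(\hat x_n)},\qquad \tau_n=\tau_{n-1}+h_n.$$
2. With a fresh standard Gaussian $z_n$, take the guided step
$$Y_{\tau_n}=Y_{\tau_{n-1}}+h_n\big(\hat x_n-\nabla\mathcal L_n(\hat x_n)\big)+\sqrt{\varepsilon h_n}\,z_n.$$
3. Join the two endpoints by a Brownian bridge. Let $\hat x_{n+1}$ be the average of $D_{\tau^{-1/2}}(Y_\tau/\tau)$ over $J$ independent uniform times $\tau\in(\tau_{n-1},\tau_n)$.

Return $\bar x=\tau_N^{-1}\sum_{n=1}^Nh_n\hat x_n$.

The bridge is needed only at the $J$ sampled times, which can be visited in increasing order. The algorithm is therefore greedy. It makes $NJ$ denoiser calls, and it needs to know neither the surprisal nor the measurement noise level.

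**Theorem 5.1 (Two measurements per nat).** *Let $0<\varepsilon\le1/100$ and $0<\delta<1$, and suppose that*
$$
N\ge\frac1\varepsilon,\qquad b\ge\frac{100\,(N+\log(1/\delta))}{\varepsilon^2},\qquad J\ge\frac N{\varepsilon^2\delta}.
$$
*Let the $w_i$ be independent $\mathcal N(0,\nu^2)$ variables, independent of $A$, with $\nu\ge0$. For every $\mu$, $x^*$ and $r\ge0$ such that $2K(r)<(1-14\varepsilon)m$, with probability at least $1-3\delta$,*
$$
\|\bar x-x^*\|^2+\nu^2\le\max\left\{\frac{r^2+\nu^2}{1-14\varepsilon-2K(r)/m},\ \ 2Ne^{-\varepsilon N}\big(\|x^*\|^2+\nu^2\big)\right\}. \tag{4}
$$

*Proof sketch.* Raising the precision by $h$ consumes about $h(\|\hat x-x^*\|^2+\nu^2)$ measurements. The total cost is thus the squared prediction error integrated over $\tau$, plus a noise term. Up to precision $T$, this integral is at most about $2K(r)+r^2T$. The full proof is in Appendix C.

**Remark.** For fixed $\varepsilon$, it suffices to take $N$ logarithmic in the desired relative accuracy. In particular, a signal of prior probability $e^{-K}$ is recovered from $(2+o(1))K$ noiseless measurements as $K\to\infty$. With noise, the leading term of the bound on the squared error is $2K\nu^2/(m-2K)$.

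The states of Algorithm 1 have a controlled likelihood ratio against the states seen in training. This allows inexact models.

**Proposition 5.2 (Inexact denoisers).** *In the setting of Theorem 5.1, suppose that $r^2+\nu^2>0$.*

1. *The conclusion still holds if each denoiser call has an error of norm at most $\varepsilon\sqrt{r^2+\nu^2}$. The error may depend on the query and on independent randomness.*
2. *Let $x^*\sim\mu$, and run Algorithm 1 with a learned denoiser $\widehat D$. Put*
$$
\mathcal E=\int_0^{m/(r^2+\nu^2)}\mathbb E\big\|(\widehat D_{\tau^{-1/2}}-D_{\tau^{-1/2}})(X_1+\tau^{-1/2}X_0)\big\|^2\,\mathrm d\tau .
$$
*The probability that $2K(r)<(1-14\varepsilon)m$ and (4) fails is at most $3\delta+\varepsilon^{-5N-2}\delta^{-18}\,\mathcal E/m$.*

For fixed $\varepsilon$ and $\delta$, the required mean squared accuracy is polynomial in the desired relative error.

## 6 Can lookahead do better?

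We now allow an arbitrary randomized algorithm with unlimited computation. It may query any pair $(x,\sigma)$, adaptively and in any order. An *$\eta$-precise oracle* returns the mean and covariance of $\pi_{x,\sigma}$, with independent $\mathcal N(0,\eta^2)$ noise in each entry. This gives finite-precision access to the denoiser and its Jacobian. It covers lookahead with any solver, discrete and adjoint backpropagation, restarts, and particle methods.

**Theorem 6.1 (The constant two is optimal).** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large integers $K$. Let $d=K^2$, let $\mu$ be uniform on $\lfloor e^K\rfloor$ independent uniform points of the unit sphere, and let $x^*\sim\mu$.*

*Suppose that an algorithm receives $m\le(2-\varepsilon)K$ noiseless measurements and makes at most $e^{cK}$ queries to an $e^{-cK}$-precise oracle. Then its output is at distance at least $1/2$ from $x^*$ with probability at least $1-e^{-cK}$.*

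The probability includes the choice of $\mu$. The proof is in Appendix D.

Every point in the support has surprisal at most $K$, and the oracle noise has norm $O(Ke^{-cK})$ with overwhelming probability. By Proposition 5.2, Algorithm 1 therefore attains error $O(1/K)$ on the same distributions and with the same oracle, from $(2+\varepsilon)K$ measurements and $O(\log^2K)$ calls. The implied constants depend only on $\varepsilon$ and the failure probability.

> **Key insight.** Above two measurements per nat, a greedy strategy succeeds for every prior. Below that threshold, no efficient guidance method succeeds for every prior.

## 7 Conclusion

Greedy guidance is usually justified as an approximation to end-to-end guidance. For Gaussian inverse problems, we have shown that it has a guarantee of its own. Bounded local decisions that fit the data are globally correct, and a one-pass sampler attains the best worst-case threshold available to any efficient denoiser-based method. Any gain from lookahead in the number of measurements must therefore come from further structure in the prior or in the measurement operator.

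## Organization of the appendix

Appendix A compares our results with earlier work and credits the tools we use. Appendices B, C and D contain the proofs for Sections 4, 5 and 6. Appendix E describes the limitations.

## A Related works

**Greedy and end-to-end guidance.** The greedy viewpoint and the questions studied here come from Blasingame and Liu (2025). Huang et al. (2026) develop greedy guidance with the full flow map. Xu et al. (2026) show that plug-in guidance can assign the wrong mass to posterior modes. This is compatible with our results, which concern recovery.

**Recovery with general priors.** Jalal et al. (2021) show that the logarithm of the approximate covering number governs the number of measurements, up to logarithmic factors. Their estimator requires a posterior sample. The hard instances of Gupta et al. (2024) use a coordinate projection, so they leave room for efficient recovery from Gaussian measurements.

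**Projection methods.** Projected gradient descent recovers signals when one can project onto a set of low complexity (Blumensath, 2011; Beygi et al., 2019). Leong and Traonmilin (2025) and Zhang et al. (2026) treat denoisers as approximate projections for structured priors, such as those with convex support. Our bounds involve only the masses of balls around the signal. The support may be a full-dimensional cube, in which case projecting onto it says little about the data.

**Message passing.** Denoising-based approximate message passing (Metzler et al., 2016) has a rigorous state evolution for uniformly Lipschitz denoisers as $m/d$ tends to a positive constant (Berthier et al., 2020). Manoel et al. (2017) study a minibatch version for product priors, which is the closest antecedent of Algorithm 1. State evolution and the I-MMSE identity (Guo et al., 2005) suggest the constant two, and it appears for sparse product priors in Reeves et al. (2019). Theorem 5.1 proves it nonasymptotically, for each signal and each prior, with no Lipschitz condition.

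**Tools.** The convex problem behind (3) is the dual of a maximum entropy on the mean problem (Gamboa and Gassiat, 1997). The process $Y$ is a form of stochastic localization (Eldan, 2013). Lemma C.1 is a tail version of known pointwise information–estimation identities (Venkat and Weissman, 2012). The averaging in Algorithm 1 follows the progressive mixture idea (Yang and Barron, 1999). Xun and Price (2026) use random codebooks for lower bounds on unconditional sampling.

## B From local to global success

### B.1 Two standard tools

The Gibbs variational principle states that, for bounded $\varphi$,
$$
\mathbb E_Q\varphi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\varphi, \tag{5}
$$
with equality when $Q\propto e^\varphi P$.

For bounded $\mathcal T\subset\mathbb R^d$ and $g\sim\mathcal N(0,I)$, let
$$
\operatorname{width}(\mathcal T)=\mathbb E\sup_{u\in\mathcal T}\langle g,u\rangle,\qquad \operatorname{rad}(\mathcal T)=\sup_{u\in\mathcal T}\|u\|.
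$$
The matrix deviation inequality (Liaw et al., 2017) gives a universal $C_0$ such that, for $\kappa\ge1$, with probability at least $1-2e^{-\kappa}$,
$$
\sup_{u\in\mathcal T}\big|\|Au\|-\|u\|\big|\le\frac{C_0}{\sqrt m}\big(\operatorname{width}(\mathcal T)+\sqrt\kappa\,\operatorname{rad}(\mathcal T)\big). \tag{6}
$$

### B.2 A single noise level

Assume the hypotheses of Theorem 4.1. Fix $\rho\ge r$ and $\sigma=\rho/\sqrt\kappa$. For a data point $X$, write $U=X-x^*$. Define
$$
P\propto e^{-\|U\|^2/8\sigma^2}\mu,\qquad Q^\circ=\mu(\,\cdot\mid\|U\|\le\rho),\qquad u^\circ=\mathbb E_{Q^\circ}U .
$$
The conditioning event has positive mass by (2). Splitting into dyadic shells and using (2) again gives
$$
\frac{\mathbb E_\mu e^{-\|U\|^2/8\sigma^2}}{\mu(B(x^*,\rho))}\le1+\sum_{j\ge0}e^{\kappa(j+1-4^j/8)}\le2.4\,e^{3\kappa/2}\le e^{5\kappa/2}.
$$
Consequently,
$$
\mathrm{KL}(Q^\circ\|P)+\frac3{8\sigma^2}\mathbb E_{Q^\circ}\|U\|^2\le\frac{5\kappa}2+\frac{\rho^2}{2\sigma^2}=3\kappa. \tag{7}
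$$
In particular, $u^\circ$ belongs to the deterministic set
$$
\mathcal T=\big\{\mathbb E_QU:\ \mathrm{KL}(Q\|P)\le18\Lambda\kappa,\ \ \mathbb E_Q\|U\|^2\le144\Lambda\rho^2\big\}.
$$

**Lemma B.1 (A good event).** *Let $\zeta\sim\mathcal N(0,I)$. If $C$ is large enough, then with probability at least $1-4e^{-\kappa}$:*

-   *(a) $\big|\|Au\|-\|u\|\big|\le\rho$ for all $u\in\mathcal T$;*
-   *(b) $\mathbb E_P\exp\big(2\vartheta\langle\zeta,U\rangle/\sigma-2\vartheta^2\|U\|^2/\sigma^2\big)\le e^\kappa$;*
-   *(c) $\langle\zeta,u^\circ\rangle\ge-\sqrt{2\kappa}\,\rho$.*

*Proof.* For $s>0$, apply (5) with $\varphi=s\langle g,U\rangle-s^2\|U\|^2/2$. Since $\mathbb E_g\mathbb E_Pe^\varphi=1$, Jensen's inequality gives $\mathbb E_g\log\mathbb E_Pe^\varphi\le0$. Hence
$$
\operatorname{width}(\mathcal T)\le\inf_{s>0}\Big(\frac{18\Lambda\kappa}s+72s\Lambda\rho^2\Big)=72\Lambda\rho\sqrt\kappa .
$$
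Also $\operatorname{rad}(\mathcal T)\le12\sqrt\Lambda\,\rho$, so (6) gives (a). Markov's inequality gives (b), and the Gaussian tail bound gives (c). Each of the last two fails with probability at most $e^{-\kappa}$. ∎

**Lemma B.2 (Localization of the guided posterior).** *On the event of Lemma B.1, consider any state*
$$
x=x^*+\vartheta\sigma\zeta+e+A^\top\lambda,\qquad \|e\|\le E\rho,\quad\|\lambda\|\le\Lambda\rho .
$$
*Let $\|w\|\le\rho$, $\pi=\pi_{x,\sigma}$ and $q=AD_\sigma(x)-y$. Then*
$$
\frac{\sigma^2}2\mathrm{KL}(\pi\|P)+\frac1{16}\mathbb E_\pi\|U\|^2\le4\Lambda\rho^2+\langle\lambda,q\rangle. \tag{8}
$$

*Proof.* Put $H=\mathrm{KL}(\pi\|P)$, $S^2=\mathbb E_\pi\|U\|^2$ and $\bar u=\mathbb E_\pi U$. By (5), $\pi$ minimizes
$$
Q\mapsto\mathrm{KL}(Q\|P)+\frac3{8\sigma^2}\mathbb E_Q\|U\|^2-\frac1{\sigma^2}\langle x-x^*,\mathbb E_QU\rangle .
$$
Comparing with $Q^\circ$, and using (7) and $\kappa\sigma^2=\rho^2$, we obtain
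$$
\sigma^2H+\tfrac38S^2\le3\rho^2+\langle\vartheta\sigma\zeta+e+A^\top\lambda,\ \bar u-u^\circ\rangle .
$$
We bound the three inner products in turn. By (5), (b), (c) and $\vartheta\le1/2$,
$$
\vartheta\sigma\langle\zeta,\bar u-u^\circ\rangle\le\tfrac12\sigma^2H+\tfrac14S^2+\tfrac32\rho^2 .
$$
Since $\|\bar u\|\le S$ and $\|u^\circ\|\le\rho$,
$$
\langle e,\bar u-u^\circ\rangle\le\tfrac1{16}S^2+(4E^2+E)\rho^2 .
$$
Finally, $A\bar u=q+w$, and (a) gives $\|Au^\circ\|\le2\rho$. Therefore
$$
\langle\lambda,A(\bar u-u^\circ)\rangle\le\langle\lambda,q\rangle+3\Lambda\rho^2 .
$$
These bounds imply (8), because $\frac92+4E^2+E\le5E^2=\Lambda$. ∎

### B.3 Proof of Theorem 4.1

Define $\zeta_0=z_0$ and $\zeta_{n+1}=\beta\zeta_n+\sqrt{1-\beta^2}\,z_{n+1}$. Each $\zeta_n$ is standard Gaussian. We work on the intersection of the events of Lemma B.1 for the pairs $(\rho_n,\zeta_n)$. This intersection has the stated probability, and it depends on neither $w$ nor the actions.

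Define $e_n$ by
$$
x_n^{\mathcal G}=x^*+\vartheta\sigma_n\zeta_n+e_n+A^\top\lambda_n .
$$
Equation (1) gives
$$
e_0=v_0-x^*,\qquad e_{n+1}=\big(1-\tfrac\beta2\big)(\hat x_n-x^*)+\tfrac\beta2e_n+v_{n+1}.
$$
We argue by induction on $n$. If $\|\hat x_j-x^*\|\le7\rho_j$ for all $j<n$, then
$$
\frac{\|e_0\|}{\rho_0}\le R+1,\qquad \frac{\|e_{j+1}\|}{\rho_{j+1}}\le R+14+\beta\frac{\|e_j\|}{\rho_j}\quad(j<n).
$$
Thus $\|e_n\|\le E\rho_n$, and Lemma B.2 applies to every permitted choice of $v_n$ and $\lambda_n$. We now drop the index $n$.

*Part 1.* For a successful action, the right side of (8) is at most $9\Lambda\rho^2$. Hence $\hat x-x^*\in\mathcal T$. By (a),
$$
\|\hat x-x^*\|\le\|q+w\|+\rho\le7\rho .
$$

*Part 2.* Write $x^{\mathcal G}=p+A^\top\lambda$, where $p$ is fixed. The function
$$
F(\lambda)=\sigma^2\log\int\exp\Big(\frac{\langle p+A^\top\lambda,u\rangle-\|u\|^2/2}{\sigma^2}\Big)\mu(\mathrm du)-\langle\lambda,y\rangle
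$$
has gradient $q$ and Hessian $A\operatorname{Cov}(\pi)A^\top/\sigma^2$. It is therefore convex and $\ell$-smooth, and (3) is projected gradient descent on $F$.

One step $\lambda\mapsto\lambda^+$ is a composition of two firmly nonexpansive maps. For a constrained minimizer $\lambda^\star$, this gives
$$
\|\lambda^+-\lambda^\star\|^2\le\|\lambda-\lambda^\star\|^2-\tfrac12\|\lambda^+-\lambda\|^2 .
$$
Among the first $I$ steps, one must satisfy $\|\lambda^+-\lambda\|\le\sqrt{2/I}\,\Lambda\rho$. For that step let $q^+=\nabla F(\lambda^+)$. The optimality condition for the projection and the smoothness of $F$ give
$$
\langle\lambda^+,q^+\rangle+\Lambda\rho\|q^+\|=\max_{\|\lambda'\|\le\Lambda\rho}\langle q^+,\lambda^+-\lambda'\rangle\le4\ell\Lambda\rho\,\|\lambda^+-\lambda\| .
$$
The right side is at most $\Lambda\rho^2$ when $I\ge32\Lambda^2\ell^2$. The left side of (8) is nonnegative, so $\langle\lambda^+,q^+\rangle\ge-4\Lambda\rho^2$. It follows that $\|q^+\|\le5\rho$. ∎

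### B.4 Proof of Corollary 4.2

The covering balls of mass less than $\delta e^{-H}$ have total mass at most $\delta$. With probability at least $1-2\delta$, the signal therefore lies in a covering ball of mass at least $\delta e^{-H}$. This ball is contained in $B(x^*,r)$, so $K(r)\le H+\log(1/\delta)$. Apply Theorem 4.1 with $\kappa=H+\log(4(N+1)/\delta)$. ∎

## C The sharp upper bound

Fix $x^*$ and write $K=K(r)$. For a continuous path $\xi$ with $\xi_0=0$, define
$$
u_\tau=D_{\tau^{-1/2}}(x^*+\xi_\tau/\tau)-x^*,\qquad \mathcal I(T)=\int_0^T\|u_\tau\|^2\,\mathrm d\tau .
$$
For Algorithm 1 we take $\xi_\tau=Y_\tau-\tau x^*$, continued after the last step by an independent Brownian motion.

### C.1 The total prediction error

**Lemma C.1.** *If $\xi$ is a standard Brownian motion and $L>0$, then with probability at least $1-2e^{-L}$,*
$$
(1-\varepsilon)\,\mathcal I(T)\le2K+(1+\varepsilon)r^2T+4L/\varepsilon\quad\text{for all }T\ge0. \tag{9}
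$$

*Proof.* Let $Z_\tau=\mathbb E_\mu\exp(\langle\xi_\tau,U\rangle-\tau\|U\|^2/2)$. The normalized integrand is the density, relative to $\mu$, of the posterior that defines $u_\tau$. Since $\mu$ has compact support, Itô's formula gives $\mathrm dZ_\tau=Z_\tau\langle u_\tau,\mathrm d\xi_\tau\rangle$. Thus
$$
\log Z_T=\int_0^T\langle u_\tau,\mathrm d\xi_\tau\rangle-\tfrac12\mathcal I(T).
$$
Let $u^\circ=\mathbb E_\mu[U\mid\|U\|\le r]$. Restricting the integral to this ball and applying Jensen's inequality gives
$$
\log Z_T\ge-K+\langle\xi_T,u^\circ\rangle-\tfrac12r^2T .
$$
By the maximal inequality for exponential supermartingales, each of the bounds
$$
\int_0^T\langle u_\tau,\mathrm d\xi_\tau\rangle\le\frac\varepsilon2\mathcal I(T)+\frac L\varepsilon,\qquad
-\langle\xi_T,u^\circ\rangle\le\frac\varepsilon2r^2T+\frac L\varepsilon
$$
holds for all $T$ with probability at least $1-e^{-L}$. Combining them proves (9). ∎

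### C.2 The guided path is nearly Brownian

Let $V_n=\|\hat x_n-x^*\|^2+\nu^2$. Almost surely, an early return occurs only when $V_n=0$. The output is then exact, so we need only bound the error of runs with no early return.

**Lemma C.2.** *Run Algorithm 1 with the parameters of Theorem 5.1 and any denoiser, possibly randomized. There is an event $G$ of probability at least $1-\delta$ on which every completed step satisfies*
$$
\frac{(1-\varepsilon)b}{(1+\varepsilon)^2}\le h_nV_n\le\frac b{1-\varepsilon}. \tag{10}
$$
*Moreover, let $\mathbb W$ be Wiener measure. For every measurable set $\mathcal B$ of paths,*
$$
\mathbb P(G,\ \xi\in\mathcal B)\le\Gamma\,\mathbb W(\mathcal B),\qquad \Gamma=\varepsilon^{-5N}\delta^{-18}. \tag{11}
$$

*Proof.* Write $w_i=\nu g_i$ with $g_i$ standard Gaussian. Condition on everything before batch $n$, and define vectors in $\mathbb R^{d+1}$ by
$$
\tilde a_i=(a_i,g_i),\qquad f=(x^*-\hat x_n,\ \nu)/\sqrt{V_n}.
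$$
Here $f$ is a unit vector, and the residuals are $y_i-\langle a_i,\hat x_n\rangle=\sqrt{V_n}\langle\tilde a_i,f\rangle$.

Let $\chi_n^2=\sum_i\langle\tilde a_i,f\rangle^2$, where the sum is over the batch. Conditionally on the past, this is chi-squared with $b$ degrees of freedom. Orthogonal decomposition gives
$$
\sum_i\langle\tilde a_i,f\rangle\tilde a_i=\chi_n^2f+\chi_ng^\perp,\qquad h_n=\frac{(1-\varepsilon)b^2}{V_n\chi_n^2}, \tag{12}
$$
where $g^\perp$ is standard Gaussian on $f^\perp$ and independent of $\chi_n$.

Substitute (12) into step 2 of the algorithm. The increment $\xi_{\tau_n}-\xi_{\tau_{n-1}}$ equals $\sqrt{h_n}$ times the first $d$ coordinates of
$$
\omega_n=\sqrt{1-\varepsilon}\,(s_nf+g^\perp)+\sqrt\varepsilon\,\tilde z_n,\qquad s_n=\chi_n-b/\chi_n .
$$
Here $\tilde z_n$ is $z_n$ with one independent standard Gaussian coordinate appended.

Given the past and $\chi_n$, the component of $\omega_n$ in $f^\perp$ is standard Gaussian. Its component along $f$ is independent and has law $\mathcal N(\sqrt{1-\varepsilon}\,s_n,\varepsilon)$. The density of $\omega_n$ relative to a standard Gaussian is therefore at most
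$$
\sup_{t\in\mathbb R}\ \varepsilon^{-1/2}\exp\Big(\frac{t^2}2-\frac{(t-\sqrt{1-\varepsilon}\,s_n)^2}{2\varepsilon}\Big)=\varepsilon^{-1/2}e^{s_n^2/2}. \tag{13}
$$

Define a reference process by the same recursion, with $h_n$ given by (12), except that $\omega_n$ is standard Gaussian and independent of the past and of $\chi_n$. Given the past and $\chi_n$, the next piece of $\xi$ has known duration, a Gaussian endpoint of the correct variance, and a Brownian bridge in between. Hence $\xi$ is a Brownian motion under the reference law. The likelihood ratio of the actual law to the reference law is at most the product of the bounds (13).

The variables $\chi_n$ are independent. After an early return, we complete their sequence with independent copies. The quantity $\big(\sum_n(\chi_n-\sqrt b)^2\big)^{1/2}$ has the law of a $1$-Lipschitz function of a standard Gaussian vector. Its mean is at most $\sqrt{2N}$, because
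$$
\mathbb E(\chi_n-\sqrt b)^2\le\mathbb E(\chi_n^2-b)^2/b=2 .
$$
By Gaussian concentration, the event
$$
G=\Big\{\sum_n(\chi_n-\sqrt b)^2\le4\big(N+\log(1/\delta)\big)\Big\}
$$
has probability at least $1-\delta$.

On $G$, we have $|\chi_n-\sqrt b|\le\varepsilon\sqrt b$, which gives (10). We also have $|s_n|\le3|\chi_n-\sqrt b|$. The likelihood ratio on $G$ is thus at most $\varepsilon^{-N/2}e^{18N}\delta^{-18}$. This is at most $\Gamma$, since $\varepsilon\le1/100$. ∎

### C.3 Proof of Theorem 5.1

Take $L=\log(2\Gamma/\delta)$. Since $N\ge1/\varepsilon$, we have $L\le6N^2+19\log(1/\delta)$. The condition on $b$ then gives $4L/\varepsilon\le\varepsilon m$.

Write $T=\tau_N$. By Lemmas C.1 and C.2, with probability at least $1-2\delta$, both (10) and
$$
(1-\varepsilon)\big(\mathcal I(T)+\nu^2T\big)\le2K+(1+\varepsilon)(r^2+\nu^2)T+\varepsilon m \tag{14}
$$
hold.

*The averaging step.* Let $\mathcal I_n=\mathcal I(\tau_n)-\mathcal I(\tau_{n-1})$, and let $\bar u_n$ be the time average of $u_\tau$ over this interval. Jensen's inequality gives $h_n\|\bar u_n\|^2\le\mathcal I_n$.

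Given the past and the path up to $\tau_n$, the vector $\hat x_{n+1}-x^*$ has mean $\bar u_n$ and total variance at most $\mathcal I_n/(Jh_n)$. Markov's inequality and a union bound show that, with probability at least $1-\delta$,
$$
h_n\|\hat x_{n+1}-x^*\|^2\le(1+\varepsilon)^2\mathcal I_n\quad\text{for all }n. \tag{15}
$$
We use only the following weaker consequence, which leaves room for denoiser errors:
$$
\sum_{n=1}^{N-1}h_nV_{n+1}\le(1+\varepsilon)^3\big(\mathcal I(T)+\nu^2T\big)+2\varepsilon m. \tag{16}
$$

*The output.* By convexity and (10),
$$
\|\bar x-x^*\|^2+\nu^2\le\frac1T\sum_{n=1}^Nh_nV_n\le\frac m{(1-\varepsilon)T}. \tag{17}
$$
If $V_N<e^{-\varepsilon N}V_1$, then $T\ge h_N$ and (10) bound the right side by $2Ne^{-\varepsilon N}V_1$. This is the second term in (4).

Otherwise, the inequality $s\ge1+\log s$ gives
$$
\sum_{n=1}^{N-1}\frac{V_{n+1}}{V_n}\ge N-1+\log\frac{V_N}{V_1}\ge(1-2\varepsilon)N .
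$$
Together with (10), this shows that the left side of (16) is at least $(1-5\varepsilon)m$. Hence $\mathcal I(T)+\nu^2T\ge(1-10\varepsilon)m$, and (14) yields
$$
(1+\varepsilon)(r^2+\nu^2)T\ge(1-12\varepsilon)m-2K>0 .
$$
In particular, this case cannot occur when $r=\nu=0$. In all other cases, substituting into (17) and using $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$ gives the first term in (4). ∎

### C.4 Proof of Proposition 5.2

Lemma C.2 holds for any denoiser. Thus (14) and (17) remain valid, with $\mathcal I$ still defined by the exact denoiser. Let $T_*=m/(r^2+\nu^2)$. If $T>T_*$, then (17) already implies (4). It therefore suffices to prove (16) when $T\le T_*$. We use
$$
\|p+q\|^2\le(1+\varepsilon)\|p\|^2+(1+1/\varepsilon)\|q\|^2. \tag{18}
$$

*Part 1.* Inequality (15) holds for the averages of the exact answers. By (18), the errors contribute at most $(1+1/\varepsilon)\varepsilon^2(r^2+\nu^2)T\le2\varepsilon m$, and the exact part is multiplied by $1+\varepsilon$. This gives (16).

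*Part 2.* Let
$$
\Delta=\int_0^{T_*}\big\|(\widehat D_{\tau^{-1/2}}-D_{\tau^{-1/2}})(x^*+\xi_\tau/\tau)\big\|^2\,\mathrm d\tau .
$$
If $x^*\sim\mu$ and $\xi$ is an independent Brownian motion, then $\mathbb E\Delta=\mathcal E$. Apply (11) for each $x^*$, average over $x^*$, and use Markov's inequality. For the actual run this gives
$$
\mathbb P(G,\ \Delta>\varepsilon^2m)\le\frac{\Gamma\mathcal E}{\varepsilon^2m}.
$$
Inequality (15) holds with the prediction error of $\widehat D$ in place of $u_\tau$. When $\Delta\le\varepsilon^2m$, (18) therefore gives (16) with the additive term $(1+\varepsilon)^3\varepsilon m\le2\varepsilon m$. ∎

## D The lower bound

We prove Theorem 6.1. By symmetry, take $x^*$ to be the first of the random points, and let $\mu^-$ be uniform on the others. Put
$$
s=\frac\varepsilon{16}\sqrt{2K},\qquad t=\Big(1-\frac\varepsilon8\Big)\sqrt{2K}.
$$
Since $m\le(2-\varepsilon)K$, we have $\sqrt m+2s\le t$. Below, $c_0$ and $c_1$ are positive universal constants.

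### D.1 Every direction has many competitors

**Lemma D.1.** *For large $K$, the following holds with probability at least $1-e^{-K}$. For every unit vector $u$, at least $e^{\varepsilon K/8}$ points $X$ in the support of $\mu^-$ satisfy $\sqrt d\,\langle u,X\rangle\ge t$.*

*Proof.* One coordinate of a uniform point on the sphere has density $C_d(1-v^2)^{(d-3)/2}$, where $C_d\ge\sqrt d/3$ for large $d$. Integrate this density over $\sqrt d\,v\in[t+1,t+2]$. On this interval, $\log(1-v^2)\ge-v^2-v^4$ and $d\,v^4=O(1)$. Hence, for fixed $u$,
$$
\mathbb P\big(\sqrt d\,\langle u,X\rangle\ge t+1\big)\ge c_0e^{-(t+2)^2/2}.
$$
The expected number of points in this cap is at least
$$
\exp\big((\varepsilon/4-\varepsilon^2/64)K-O(\sqrt K)\big)\ge2e^{\varepsilon K/8}.
$$
By the Chernoff bound, the count is below $e^{\varepsilon K/8}$ with probability at most $\exp(-e^{\varepsilon K/8}/4)$.

Take a union bound over a $d^{-1/2}$-net of the sphere of size at most $(3\sqrt d)^d$. Passing from a net point to a direction within distance $d^{-1/2}$ changes $\sqrt d\,\langle u,X\rangle$ by at most $1$. ∎

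### D.2 Proof of Theorem 6.1

Call a vector $x$ *uninformative* if $\sqrt d\,\langle x,x^*\rangle\le t\|x\|$.

All data points have norm one, so their posterior weights at a query $(x,\sigma)$ are proportional to $e^{\langle x,X\rangle/\sigma^2}$. On the event of Lemma D.1, an uninformative query therefore gives $x^*$ weight at most $p=e^{-\varepsilon K/8}$, at every noise level.

Removing $x^*$ then changes the posterior mean by at most $2p$, and the covariance by at most $6p$ in Frobenius norm. The answers of the $\eta$-precise oracles for $\mu$ and $\mu^-$ are consequently within $8p/\eta$ in total variation.

Consider the *null run*, in which the algorithm receives the true $(A,y)$ but queries the oracle for $\mu^-$. Decompose $x^*=x_\parallel+x_\perp$ along the row space and the kernel of $A$. We have $\mathbb E\|x_\parallel\|\le\sqrt{m/d}$. Concentration on the sphere gives
$$
\mathbb P\big(\sqrt d\,\|x_\parallel\|>\sqrt m+s\big)\le e^{-c_1s^2}.
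$$

Condition on $A$, $y$, $\mu^-$ and the entire null run. Then $x_\perp$ is uniform on a sphere of radius at most one in $\ker A$, whose dimension is at least $d/2$. For the unit direction $u$ of any query, or of the output,
$$
\mathbb P\big(\sqrt d\,\langle u,x_\perp\rangle>s\big)\le e^{-c_1s^2}.
$$
Suppose that the algorithm makes at most $Q$ queries. Since $\sqrt m+2s\le t$, all queries and the output of the null run are uninformative, except with probability $(Q+2)e^{-c_1s^2}$.

An uninformative output $\hat x$ satisfies
$$
\|\hat x-x^*\|^2\ge\|\hat x\|^2-\frac{2t}{\sqrt d}\|\hat x\|+1\ge1-\frac{t^2}d\ge\frac14 .
$$

Finally, couple the actual run with the null run, using a maximal coupling of the oracle answers for as long as the histories agree. The actual output has error less than $1/2$ with probability at most
$$
e^{-K}+(Q+2)e^{-c_1\varepsilon^2K/128}+\frac{8Q}\eta e^{-\varepsilon K/8}.
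$$
Take $Q=1/\eta=e^{cK}$, where $c$ is a sufficiently small multiple of $\varepsilon^2$. For large $K$, the bound is at most $e^{-cK}$. ∎

## E Limitations

Our results concern recovery from Gaussian linear measurements. They do not cover inpainting or blur operators, and they do not assert that the output is a posterior sample.

Theorem 4.1 uses reduced sampler noise and has large constants. It certifies any bounded backpropagation step that passes the residual test, but only iteration (3) is proved always to pass that test. The sharp constant is proved for the Jacobian-free Algorithm 1, whose lower-order terms we have not optimized.

Theorem 6.1 is a worst-case statement about oracle access. Particular priors can require far fewer than $2K$ measurements, and lookahead may help on them. We have run no experiments.
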